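\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Nearly exact combination of independent and dependent discrete p-values in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the null distribution of a combination of $n$ discrete p-values can be computed with a guaranteed relative error in nearly linear time. Relative error $\eps$, simultaneously at all significance levels above $\alpha$, costs $n\eps^{-4/3}$ times a power of $\log(n/(\eps\alpha))$, beyond sorting the input. The discrete marginal distributions are arbitrary, and the statistic may be a sum or any balanced hierarchy of monotone combinations. The result holds under independence, under hidden Markov and bounded-treewidth dependence, under well-conditioned banded Gaussian copulas, and for counts with a fixed total, where $n$ is replaced by $n$ plus the sample size. The last case includes two-sample permutation tests of linear statistics, multinomial goodness-of-fit tests and $2\times n$ tables. The resulting tests control the type I error in finite samples and have nearly the power of the exact test at a slightly smaller level. For general monotone combinations, the exponent $4/3$ cannot be improved. The proof bounds the error of each step of a randomized convolution by an entropy, and shows that the entropies on one level of the computation sum to at most the logarithm of the reciprocal p-value.
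\end{abstract}

\section{Introduction}

\subsection{Challenges in calibrating combinations of discrete p-values}

Meta-analyses and rare-variant association studies test a global null hypothesis by combining many p-values, and these p-values often come from counts. Under the null, a discrete p-value $P$ takes values $0<F_1<\dots<F_k=1$ with $\P(P=F_i)=F_i-F_{i-1}$, where $F_0=0$. Each p-value $P_j$ is converted to a score $Z_j$. Fisher's score is $-2\log P_j$. Lancaster \cite{Lan} proposed instead, when $P_j=F_i$, the scores
\begin{equation}\label{eq:scores}
\frac{1}{F_i-F_{i-1}}\int_{F_{i-1}}^{F_i}(-2\log u)\,du
\qquad\text{or}\qquad
-2\log\frac{F_i+F_{i-1}}{2}.
\end{equation}
Whichever score is used, a test based on $T=\sum_j Z_j$ needs the null tail probability
\[
p(t)=\P(T\ge t).
\]
The law of $T$ may have exponentially many atoms. Computing $p(t)$ exactly is \#P-hard, because it contains the counting of knapsack solutions.

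Contador and Wu \cite{CW1,CW2} interpret Lancaster's adjustments through the Wasserstein distance, and avoid the convolution by using a moment-matched gamma or normal law. Their procedure takes linear time. Its guarantee is a limit theorem as $n\to\infty$ at a fixed level. Two difficulties remain. First, genome-wide studies use levels such as $10^{-6}$ with heterogeneous and highly unbalanced nulls, so they need a \emph{relative} error bound at the given $n$. The finite-sample inequalities of \cite{RHL} are valid at such levels, but they are only upper bounds. Second, the p-values are often dependent, which \cite{CW1} leaves as its main problem for future research. Moment matching extends to dependent p-values \cite{Brown}, again without a relative error bound.

The alternative is to compute. Direct simulation needs of order $n/(\eps^2\alpha)$ operations to reach relative error $\eps$ at level $\alpha$. Multilevel splitting is a practical way to reach small permutation p-values \cite{Gol}. The recent exact algorithms of Abraham \cite{Abr} for general separable statistics take time $O(K^{\lceil n/2\rceil/2}\log K)$ for $K$ observations in a fixed number $n$ of categories, at a fixed p-value.

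Relative error guarantees come from the literature on approximate counting. Li and Shi \cite{LS} gave a polynomial-time scheme for sums of independent variables. Gopalan, Klivans and Meka \cite{GKM} gave one, roughly cubic in $n$, for weighted sums of bits produced by a source with few states. For weighted sums of independent \emph{fair bits}, Feng and Jin \cite{FJ} reached time $n^{3/2}\eps^{-2}$ up to logarithms. This has since been reduced to nearly linear time \cite{NL} and to $O(n+\eps^{-1-\eta})$ for any fixed $\eta>0$ \cite{CMMZ}. These three results concern one threshold, and they do not cover general null probabilities, dependence, or non-additive statistics.

\subsection{Contributions of this paper}

Call a function $\tilde p$ an \emph{$(\eps,\alpha)$-approximation} of the null distribution if
\begin{equation}\label{eq:approx}
|\tilde p(t)-p(t)|\le \eps\max\{p(t),\alpha\}\qquad\text{for all }t\in\mathbb R .
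\end{equation}
It gives every p-value above $\alpha$ with relative error $\eps$. Throughout, $0<\eps\le1$ and $0<\alpha\le 1/2$, and $\delta\in(0,1)$ denotes a failure probability. The notation $\tO$ hides a fixed power of the logarithms of the input size and of $1/(\eps\alpha\delta)$.

The main contribution is a procedure that computes an $(\eps,\alpha)$-approximation for any monotone combination on a tree, under any dependence carried by finitely many states on that tree (Theorem \ref{thm:main} and Corollary \ref{cor:uniform}). Its error bound involves only $n$, the height of the tree and $\alpha$. There is no moment, smoothness, lattice or mixing condition.

The second contribution is its application to dependent p-values. Let $N$ be the total number of atoms in the input distributions. We obtain the following costs.
\begin{center}
\begin{tabular}{ll}
\hline
Null model & Cost\\
\hline
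Independent, arbitrary discrete nulls & $\tO(N+n\eps^{-4/3})$\\
Hidden Markov chain with $d$ states & $\tO(N+nd^3\eps^{-4/3})$\\
Hidden Markov field, bounded treewidth and alphabet & $\tO(N+n\eps^{-4/3})$\\
Gaussian copula, bounded bandwidth and condition number & $\tO(N+n\eps^{-4/3})$\\
Multinomial counts or $2\times n$ table, sample size $K$ & $\tO((n+K)\eps^{-4/3})$\\
Two-sample permutation test of a linear statistic & $\tO(n\eps^{-4/3})$\\
\hline
\end{tabular}
\end{center}
To our knowledge, no bound nearly linear in $n$ and polylogarithmic in $1/\alpha$ was known for any of these dependent models. Each entry yields a test with finite-sample level $\alpha$ (Proposition \ref{prop:test}).

The third contribution is a lower bound. General monotone combinations require of order $n/\eps+\eps^{-4/3}$ evaluations of the combining rules (Theorem \ref{thm:lower}). So the exponent $4/3$ is optimal for this class. The additive form $n+\mathrm{poly}(1/\eps)$, available for fair bits \cite{CMMZ}, is impossible for it.

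Several ingredients are known. Partitioning the quantile scale is the starting point of \cite{CW1}. Merging particle approximations along a tree is the idea of divide-and-conquer sequential Monte Carlo \cite{Lin,KCJ}, and randomized compression along a tree is used in \cite{FJ}. Sampling one point per cell of a grid goes back to Haber \cite{Hab}. L'Ecuyer, L\'ecot and Tuffin \cite{LLT} combined it with sorting to simulate Markov chains, and obtained the variance rate that underlies our exponent. The new step is Lemma \ref{lem:grid}, which bounds the sampling variance by an entropy. It lets us control all $n-1$ merges in relative error, with a grid whose size is only polylogarithmic in $n$ and $1/\alpha$.

\section{Sampling a pair of distributions on a quantile grid}

Two independent variables can be written as $Q(U)$ and $Q'(U')$, where $Q,Q'$ are their quantile functions and $(U,U')$ is uniform on $(0,1)^2$. The adjustment in \cite{CW1} represents each quantile interval by its conditional mean. We represent each cell of a grid by a random point, which introduces no bias. The grid becomes geometrically finer towards both ends of the quantile scale.

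\begin{definition}\label{def:grid}
For $s\in\mathbb Z$, put $a_s=2^{s-1}$ if $s\le0$ and $a_s=1-2^{-s-1}$ if $s\ge 0$, and let $B_s=(a_s,a_{s+1}]$. Given integers $J,R\ge1$, cut each of $B_{-R},\dots,B_{R-1}$ into $J$ equal intervals. Together with $(0,a_{-R}]$ and $(a_R,1)$, these partition $(0,1)$ into $M=2RJ+2$ intervals. The $M^2$ products of two such intervals are the \emph{cells}. A \emph{grid sample} consists of independent points $(U_A,U'_A)$, one uniformly distributed in each cell $A$. Writing $|A|$ for area, set
\[
\hat I(f)=\sum_A |A|\,f(U_A,U'_A).
\]
\end{definition}

For $f\ge0$ on $(0,1)^2$ with integral $z$, let $\Ent(f)=\int f\log(f/z)$, with $0\log 0=0$ and $\Ent(0)=0$.

\begin{lemma}\label{lem:grid}
Let $f:(0,1)^2\to[0,1]$ be nondecreasing in each argument, with integral $z$. Then $\E\hat I(f)=z$ and
\[
\Var\,\hat I(f)\le \frac{16}{J^3}\,z\,\Ent(f)+4^{-R}.
\]
\end{lemma}

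In our application, $f$ is the probability that $T\ge t$ given the two quantities being merged. The next lemma says that disjoint pairs share a single entropy budget. It is a conditional form of the superadditivity argument used in \cite{IMR} to prove Chang's inequality.

\begin{lemma}\label{lem:budget}
Let $\sigma,V_0,V_1,\dots,V_r$ be independent, where $\sigma$ takes finitely many values and $V_1,\dots,V_r$ are uniform on $(0,1)^2$. Let $E$ be an event determined by these variables, with $\P(E)=y$. For $1\le i\le r$, let $e_i$ be a function of $\sigma$, and put $f_{i,e}(u)=\P(E\mid e_i=e,V_i=u)$. Then
\[
\sum_{i=1}^r\sum_e \P(e_i=e)\,\Ent(f_{i,e})\le y\log(1/y).
\]
\end{lemma}

\section{Computation of the null distribution}

\subsection{A tree framework}

One definition describes both the dependence and the statistic.

\begin{definition}\label{def:tree}
A \emph{tree model} is built on a rooted tree with $n\ge2$ leaves and height $D$, in which every internal node $v$ has two children $v',v''$.
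\begin{enumerate}
\item Each node $v$ has a state $\sigma_v$ in a finite set. The state of the root $o$ has a given law. The other states are generated from the top down: given $\sigma_v=c$, the pair $(\sigma_{v'},\sigma_{v''})$ equals $(c',c'')$ with a given probability $w_v(c',c''\mid c)$, independently of the states generated earlier.
\item Given all states, the leaf scores $Z_j$ are independent. The law of $Z_j$ is a given finitely supported law $\mu_{j,\sigma_j}$.
\item Each internal node has a rule $g_v:\mathbb R^2\to\mathbb R$, nondecreasing in each argument. Put $S_j=Z_j$ at a leaf and $S_v=g_v(S_{v'},S_{v''})$ at an internal node. The statistic is $T=S_o$.
\end{enumerate}
Let $\tau$ be the number of tuples $(v,c,c',c'')$ with $w_v(c',c''\mid c)>0$. Let $N$ be the total number of atoms in the leaf laws, a law shared by several states of a leaf being counted once.
\end{definition}

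For a sum of independent scores, take a balanced tree, one state per node, and $g_v(x,y)=x+y$. Then $\tau=n-1$ and $D=\lceil\log_2n\rceil$.

The procedure computes a law $\nu_{v,c}$ for each node and state. Write $Q_{v,c}$ for its quantile function and $\delta_x$ for a unit mass at $x$.
\begin{enumerate}
\item At the leaves, put $\nu_{j,c}=\mu_{j,c}$.
\item Visit each internal node $v$ after its children. For every triple $e=(c,c',c'')$ with positive transition probability, draw a new independent grid sample $(U_{e,A},U'_{e,A})_A$, and put
\begin{equation}\label{eq:merge}
\begin{split}
x_{e,A}&=g_v\bigl(Q_{v',c'}(U_{e,A}),\,Q_{v'',c''}(U'_{e,A})\bigr),\\
\nu_{v,c}&=\sum_{c',c''}w_v(c',c''\mid c)\sum_A|A|\,\delta_{x_{e,A}} .
\end{split}
\end{equation}
\item Return the function $\hat p(t)=\sum_c\P(\sigma_o=c)\,\nu_{o,c}([t,\infty))$.
\end{enumerate}
The procedure does not use $t$, so one run serves all thresholds.

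We charge unit cost for an arithmetic operation, a comparison, a uniform random number and an evaluation of a rule. The procedure creates $\tau M^2$ atoms. After each law is sorted, its quantiles are found by binary search. The total cost is therefore
\begin{equation}\label{eq:cost}
O\bigl((N+\tau M^2)\log(N+\tau M)\bigr).
\end{equation}

\subsection{Accuracy and cost}

\begin{theorem}\label{thm:main}
For every tree model, all $J,R\ge1$, every $\alpha\in(0,1/2]$ and every $t$, we have $\E\hat p(t)=p(t)$ and
\begin{equation}\label{eq:main}
\frac{\Var\,\hat p(t)}{\max\{p(t),\alpha\}^2}\le
\exp\left(\frac{16D(1+\log n)\log(1/\alpha)}{J^3}+\frac{n4^{-R}}{\alpha^2}\right)-1 .
\end{equation}
In particular, the right side is at most $\eps^2$ for
\begin{equation}\label{eq:JR}
J=\left\lceil 4\left(\frac{D(1+\log n)\log(1/\alpha)}{\eps^2}\right)^{1/3}\right\rceil,
\qquad
R=\left\lceil\log_2\frac{2\sqrt n}{\eps\alpha}\right\rceil .
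\end{equation}
\end{theorem}

The parameters in \eqref{eq:JR} do not depend on the leaf laws, the rules, the transition probabilities or the number of states. When $D=O(\log n)$, the grid has $O(\eps^{-4/3}\log^4(n/(\eps\alpha)))$ cells. Taking the pointwise median of a few runs makes the guarantee uniform in $t$.

\begin{corollary}\label{cor:uniform}
For every tree model, one can compute in time
\[
\tO\bigl(N+\tau D^{2/3}\eps^{-4/3}\bigr)
\]
a nonincreasing step function $\tilde p$ that is an $(\eps,\alpha)$-approximation with probability at least $1-\delta$.
\end{corollary}

\subsection{Limits on the cost}

The next result applies even if only an absolute error $\eps$ is required.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ such that the following holds for all even $n\ge2$ and all $\eps\le\eps_0$. Consider tree models with $n$ independent scores and height $\lceil\log_2 n\rceil$. Suppose that a randomized algorithm learns about the rules only by evaluating them, possibly adaptively. Suppose also that it returns a function $\hat p$ with $\E(\hat p(t)-p(t))^2\le\eps^2$ for all $t$, on every such model. Then on some such model its expected number of evaluations is at least
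\[
c_0\bigl(n/\eps+\eps^{-4/3}\bigr).
\]
\end{theorem}

Theorem \ref{thm:main} meets this requirement with $\tO(n\eps^{-4/3})$ evaluations. Thus neither the exponent of $n$ nor that of $1/\eps$ can be lowered in a bound of product form.

\section{A finite-sample testing procedure}

\subsection{Control of the type I error}

The exact test at level $\alpha$ rejects when $p(T)\le\alpha$. An $(\eps,\alpha)$-approximation reproduces it up to a small relative change of level.

\begin{proposition}\label{prop:test}
Let $\eps<1/3$. Let $\tilde p$ be independent of the data and satisfy \eqref{eq:approx} with probability at least $1-\eps\alpha$. The test that rejects when $\tilde p(T)\le(1-2\eps)\alpha$ has type I error at most $\alpha$. Against every alternative, its power is at least $1-\eps\alpha$ times the power of the exact test at level $(1-3\eps)\alpha$.
\end{proposition}

In the corollaries below, each approximation is computed with success probability at least $1-\delta$.

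\subsection{Combining independent p-values}

Corollary \ref{cor:uniform} with one state per node gives the following.

\begin{corollary}\label{cor:ind}
Let $Z_1,\dots,Z_n$ be independent with arbitrary finitely supported laws, having $N$ atoms in all. For $T=\sum_jZ_j$, an $(\eps,\alpha)$-approximation can be computed in time $\tO(N+n\eps^{-4/3})$.
\end{corollary}

This covers Fisher's statistic, both scores in \eqref{eq:scores}, the adjusted statistics of \cite{CW2}, and their weighted or truncated versions. For fixed $\eps$, the cost is within logarithmic factors of the cost of computing the two moments of a gamma approximation.

The same bound holds for nested procedures with a bounded number of layers. For example, one may add the scores within each gene, apply a nondecreasing transformation to each gene total, add the results within disjoint pathways, and take the maximum over pathways.

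\subsection{Combining Markov-dependent p-values}

\begin{corollary}\label{cor:markov}
Let $\xi_1,\dots,\xi_n$ take at most $d$ values each. Given these variables, let the scores be independent, with the law of $Z_j$ determined by $\xi_j$. Let these conditional laws have $N$ atoms in all, and let $T=\sum_jZ_j$.
\begin{enumerate}
\item[(a)] If $(\xi_j)$ is a Markov chain with given initial law and transition matrices, an $(\eps,\alpha)$-approximation can be computed in time $\tO(N+nd^3\eps^{-4/3})$.
\item[(b)] Suppose that the law of $(\xi_j)$ is given as a product of factors on the bags of a tree decomposition of width $k$ with $O(n)$ bags. For fixed $d$ and $k$, the time is $\tO(N+n\eps^{-4/3})$.
\end{enumerate}
\end{corollary}

The chain need not be homogeneous or mixing. One may take $\xi_j=P_j$, so that the p-values themselves form the chain or field.

\subsection{Combining p-values under a Gaussian copula}

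Dependent discrete statistics are commonly modelled by thresholding correlated normal variables. The latent variables are then continuous, but a polylogarithmic number of states is enough to represent them. Call a matrix \emph{$b$-banded} if its $(i,j)$ entry vanishes whenever $|i-j|>b$. Here we also charge unit cost for square roots, exponentials and the normal distribution function.

\begin{corollary}\label{cor:gauss}
Let $G\sim N(0,\Sigma)$ in $\mathbb R^n$, where either $\Sigma$ or $\Sigma^{-1}$ is a given $b$-banded matrix. Suppose that the eigenvalues of $\Sigma$ lie in a given interval $(\gamma,\kappa\gamma)$, with $\gamma>0$. Let $Z_j=\varphi_j(G_j)$, where the $\varphi_j$ are arbitrary step functions with $N$ pieces in all, and let $T=\sum_jZ_j$. For fixed $b$ and $\kappa$, an $(\eps,\alpha)$-approximation can be computed in time $\tO(N+n\eps^{-4/3})$. The power of the logarithm depends on $b$.
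\end{corollary}

This includes moving-average and autoregressive correlation. The $\varphi_j$ need not be monotone, so two-sided p-values are allowed.

\subsection{Combining p-values from counts with a fixed total}

Conditioning on a total makes every count depend on every other. Subtotals serve as states, and only their likely values need to be kept.

\begin{corollary}\label{cor:total}
Let $(X_1,\dots,X_n)$ be multinomial with $K$ trials and given cell probabilities. Alternatively, let it be the multivariate hypergeometric first row of a $2\times n$ table with fixed margins and grand total $K$. Let $T=\sum_j\varphi_j(X_j)$ for arbitrary real functions $\varphi_j$ that can be evaluated at unit cost. An $(\eps,\alpha)$-approximation can be computed in time $\tO((n+K)\eps^{-4/3})$.
\end{corollary}

In a case-control study whose variants have disjoint sets of carriers, the numbers of cases among the carriers form such a row, with one further column for non-carriers. The hypergeometric p-values studied in \cite{CW1} can then be combined under their joint permutation law. Other choices of $\varphi_j$ give Pearson's chi-squared statistic, the likelihood ratio statistic, and the probability ordering of Fisher's exact test.

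If all column totals are one and $\varphi_j(x)=y_jx$, then $T$ is the two-sample permutation statistic for arbitrary real data $y_1,\dots,y_n$. Its whole null distribution is obtained in time $\tO(n\eps^{-4/3})$. This includes linear rank tests with ties.

\section{Discussion}

A continuous surrogate for the null distribution is usually chosen for speed. The results above show that nearly linear cost is compatible with a finite-sample relative error guarantee, for independent p-values and for the dependence models of Section 4.

Some restriction on the dependence is unavoidable. Let $Z_j$ indicate that the $j$th clause of a Boolean formula holds under a uniform assignment of its $m$ variables. A $(1/3,2^{-m})$-approximation of the law of $\sum_j Z_j$ then decides satisfiability.

The results have several limitations. The joint null law must be specified. The constants in \eqref{eq:JR} are worst-case values, and we report no numerical experiments. If $\alpha$ is exponentially small in $n$, our cost is polynomial but no longer nearly linear. For fair bits and one threshold, the algorithm of \cite{CMMZ} is faster. Finally, Theorem \ref{thm:lower} concerns general monotone rules. It does not exclude a better dependence on $\eps$ for sums, and it leaves a gap between $n/\eps+\eps^{-4/3}$ and $n\eps^{-4/3}$.

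\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:grid}}

\begin{proof}
Unbiasedness is immediate. By independence,
\[
\Var\,\hat I(f)=\sum_A|A|^2\,\Var f(U_A,U'_A).
\]
We use the fact that a variable confined to an interval of length $x$ has variance at most $x^2/4$.

The two end intervals have length $2^{-R-1}$. The cells with an end interval as a side satisfy $\sum|A|^2\le4\cdot4^{-R-1}$, so they contribute at most $4^{-R}$.

Every other cell lies in a block $B=B_s\times B_{s'}$ with $-R\le s,s'<R$. Let $a=|B|$, $f^-=f(a_s,a_{s'})$ and $f^+=f(a_{s+1},a_{s'+1})$. The oscillation of $f$ on a cell is at most its increment from the lower left corner to the upper right corner. The $J^2$ cells of $B$ lie on $2J-1$ ascending diagonals. Along each diagonal these increments telescope, so their sum is at most $f^+-f^-$. Hence the contribution $C_B$ of the block satisfies
\begin{equation}\label{eq:block}
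C_B\le\frac{a^2}{J^4}\cdot 2J\cdot\frac{(f^+-f^-)^2}{4}=\frac{a^2(f^+-f^-)^2}{2J^3}.
\end{equation}

For every $s\in\mathbb Z$, Definition \ref{def:grid} gives
\[
1-a_{s+1}\ge|B_s|,\qquad |B_{s\pm1}|\ge|B_s|/2 .
\]
By the first inequality, the rectangle $(a_{s+1},1)\times(a_{s'+1},1)$ has area at least $a$. Since $f\ge f^+$ there, $af^+\le z$. Also,
\[
(f^+-f^-)^2\le4f^+\bigl(\sqrt{f^+}-\sqrt{f^-}\bigr)^2
\le8f^+\Bigl[\bigl(\sqrt{f^+}-\sqrt z\bigr)_+^2+\bigl(\sqrt z-\sqrt{f^-}\bigr)_+^2\Bigr].
\]
By the second inequality, the blocks $B^+=B_{s+1}\times B_{s'+1}$ and $B^-=B_{s-1}\times B_{s'-1}$ have area at least $a/4$. We have $f\ge f^+$ on $B^+$ and $f\le f^-$ on $B^-$. Substituting these facts in \eqref{eq:block} gives
\[
C_B\le\frac{16z}{J^3}\left[\int_{B^+}\bigl(\sqrt f-\sqrt z\bigr)_+^2+\int_{B^-}\bigl(\sqrt z-\sqrt f\bigr)_+^2\right].
\]
The sets $B^+$ are pairwise disjoint, as are the sets $B^-$. Therefore
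\[
\sum_BC_B\le \frac{16z}{J^{3}}\int\bigl(\sqrt f-\sqrt z\bigr)^2.
\]
Finally, $\log x\le x-1$ gives $f\log(f/z)\ge2f-2\sqrt{fz}$ when $z>0$. Integrating shows that $\Ent(f)\ge\int(\sqrt f-\sqrt z)^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:budget}}

\begin{proof}
Put $y_\sigma=\P(E\mid\sigma)$ and $f_i^\sigma(u)=\P(E\mid\sigma,V_i=u)$. Suppose that $y_\sigma>0$, and let $\Lambda=\prod_{i=1}^r(f_i^\sigma(V_i)/y_\sigma)$. Independence gives $\E(\Lambda\mid\sigma)=1$, so $\E(\Lambda\mid E,\sigma)\le1/y_\sigma$. By Jensen's inequality,
\[
\sum_i\Ent(f_i^\sigma)=y_\sigma\,\E(\log\Lambda\mid E,\sigma)\le y_\sigma\log(1/y_\sigma).
\]
If $y_\sigma=0$, both ends of this display are zero.

The functional $\Ent$ is convex, because $(x,z)\mapsto x\log(x/z)$ is jointly convex. Since $f_{i,e}=\E(f_i^\sigma\mid e_i=e)$, we get
\[
\sum_e\P(e_i=e)\,\Ent(f_{i,e})\le\E\,\Ent(f_i^\sigma).
\]
Sum over $i$, and use the concavity of $x\log(1/x)$ with $\E y_\sigma=y$.
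\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $t$, and write $p=p(t)$, $\beta=\max\{p,\alpha\}$ and $L=\log(1/\alpha)>1/2$. States of probability zero are ignored.

\emph{Step 1: a random order.} Attach the grid samples to the nodes in advance. The output is then the same for every order in which children precede parents. The height of a node is its greatest distance to a leaf below it. Process the internal nodes by increasing height. Within each height, use an independent uniformly random order, independent of the samples.

Let $\mathcal F_k$ record the first $k$ processed nodes and their samples, for $0\le k\le n-1$. Given $\mathcal F_k$, the next node is uniform among the $r_k$ unprocessed nodes of the current height. Call these nodes the \emph{candidates}. The numbers $r_k$ are deterministic. Each height contributes a harmonic sum with at most $n$ terms, so
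\begin{equation}\label{eq:harm}
\sum_{k=0}^{n-2}\frac1{r_k}\le D(1+\log n).
\end{equation}

\emph{Step 2: intermediate models.} After $k$ steps, delete the children of all processed nodes. Let $\Gamma_k$ be the set of leaves of the remaining tree. On this tree, keep the original rules and transition probabilities, and use the leaf laws $\nu_{x,c}$ for $x\in\Gamma_k$. Let $Y_k$ be the probability of $\{T\ge t\}$ in this model. Then $Y_k$ is $\mathcal F_k$-measurable, $Y_0=p$ and $Y_{n-1}=\hat p(t)$.

Condition on $\mathcal F_k$. Realize the intermediate model from its states $\sigma$ and from independent uniform variables $(U_x)_{x\in\Gamma_k}$, independent of $\sigma$, by setting $S_x=Q_{x,\sigma_x}(U_x)$.

Let $v$ be a candidate, so that $v',v''\in\Gamma_k$. Let $O$ consist of all the states and uniform variables other than those of $v'$ and $v''$. Since the rules are monotone,
\[
\mathbf 1\{T\ge t\}=\Psi(O,S_v)
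\]
for a function $\Psi$ that is nondecreasing in its second argument. Given $\sigma_v$, the collection $O$ is independent of $(\sigma_{v'},\sigma_{v''},U_{v'},U_{v''})$.

Put $H_c(s)=\E[\Psi(O,s)\mid\sigma_v=c]$ and $e_v=(\sigma_v,\sigma_{v'},\sigma_{v''})$. For $e=(c,c',c'')$, let $\pi_{v,e}=\P(e_v=e)$ and
\[
f_{v,e}(u,u')=H_c\bigl(g_v(Q_{v',c'}(u),Q_{v'',c''}(u'))\bigr).
\]
This function takes values in $[0,1]$ and is nondecreasing in each argument. It equals the conditional probability of $\{T\ge t\}$ given $e_v=e$ and $(U_{v'},U_{v''})=(u,u')$. With $z_{v,e}=\int f_{v,e}$, we therefore have
\[
Y_k=\sum_e\pi_{v,e}z_{v,e}.
\]

\emph{Step 3: one merge.} Suppose that $v$ is processed next. The functions $H_c$ are unchanged, so \eqref{eq:merge} gives
\[
Y_{k+1}=\sum_c\P(\sigma_v=c)\int H_c\,d\nu_{v,c}=\sum_e\pi_{v,e}\,\hat I_e(f_{v,e}),
\]
where the $\hat I_e$ use new independent grid samples. Hence $(Y_k)$ is a martingale, and $\E\hat p(t)=p$.

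Apply Lemma \ref{lem:grid}, together with $\pi_{v,e}z_{v,e}\le Y_k$ and $\sum_e\pi_{v,e}^2\le1$. This yields
\[
\E[(Y_{k+1}-Y_k)^2\mid\mathcal F_k,v]\le\frac{16Y_k}{J^3}\sum_e\pi_{v,e}\Ent(f_{v,e})+4^{-R}.
\]
Distinct candidates have disjoint pairs of children. So Lemma \ref{lem:budget} applies, with the pairs $(U_{v'},U_{v''})$ as $V_1,\dots,V_{r_k}$ and the remaining uniform variables as $V_0$. Averaging over the candidates gives
\begin{equation}\label{eq:step}
\E[(Y_{k+1}-Y_k)^2\mid\mathcal F_k]\le\frac{16}{J^3r_k}Y_k^2\log\frac1{Y_k}+4^{-R}.
\end{equation}

\emph{Step 4: accumulation.} Put $A_k=\Var(Y_k)+\beta^2$. For $0<y\le1$,
\[
y^2\log\frac1y=y^2\log\frac1\beta+\frac{y^2}2\log\frac{\beta^2}{y^2}\le Ly^2+\frac{\beta^2-y^2}{2},
\]
and the resulting bound also holds at $y=0$. Since $\E Y_k^2\ge p^2$, $\beta\ge p$ and $L>1/2$,
\[
\E\bigl[Y_k^2\log(1/Y_k)\bigr]\le L\,\E Y_k^2+\tfrac12(\beta^2-p^2)\le LA_k .
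\]
Now \eqref{eq:step}, the martingale property and $A_k\ge\alpha^2$ imply
\[
A_{k+1}\le A_k\left(1+\frac{16L}{J^3r_k}+\frac{4^{-R}}{\alpha^2}\right).
\]
Iterating from $A_0=\beta^2$ and using \eqref{eq:harm} proves \eqref{eq:main}.

Under \eqref{eq:JR}, each term in the exponent of \eqref{eq:main} is at most $\eps^2/4$. The last assertion follows from $e^{\eps^2/2}-1\le\eps^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:uniform}}

\begin{proof}
Write $\beta(t)=\max\{p(t),\alpha\}$. Run the procedure independently an odd number $k$ of times, with $\eps/8$ in place of $\eps$ in \eqref{eq:JR}. Let $\tilde p$ be the pointwise median, which is nonincreasing. At a fixed $t$, one run errs by more than $\eps\beta(t)/4$ with probability at most $1/4$, by Chebyshev's inequality. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$.

Let $\mathcal V$ be the finite support of $T$. By unbiasedness, the law returned by each run is almost surely supported on $\mathcal V$. It therefore suffices to prove \eqref{eq:approx} for $t\in\mathcal V$.

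Group these points by the value of $\lfloor(8/\eps)\log(p(t)+\alpha)\rfloor$. There are at most $m=2+(8/\eps)\log(2/\alpha)$ groups, each consisting of consecutive points. If $t$ and $t'$ are in the same group, then
\[
|p(t')-p(t)|\le(e^{\eps/8}-1)(p(t)+\alpha)\le\eps\beta(t)/2,
\qquad \beta(t')\le2\beta(t).
\]
Take the least odd $k\ge8\log(2m/\delta)$. With probability at least $1-\delta$, we have $|\tilde p(t')-p(t')|\le\eps\beta(t')/4$ at both endpoints $t'$ of every group. For any $t$ in a group, both endpoints then satisfy $|\tilde p(t')-p(t)|\le\eps\beta(t)$. Since $\tilde p(t)$ lies between the two endpoint values, \eqref{eq:approx} follows.

The cost is given by \eqref{eq:cost} and \eqref{eq:JR}, because $k$ is logarithmic.
\end{proof}

\noindent\textbf{Remark.} Suppose that a tree model has a tail function $p^*$ with $\sup_t|p^*(t)-p(t)|\le\eps\alpha/3$. Then an $(\eps/3,\alpha)$-approximation of $p^*$ is an $(\eps,\alpha)$-approximation of $p$, because $(\eps/3)(1+\eps/3)+\eps/3\le\eps$. We use this for Corollaries \ref{cor:gauss} and \ref{cor:total}.

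\subsection{Proof of Theorem \ref{thm:lower}}

The proof hides independent bits in the cells of a grid, a standard device in lower bounds for integration; see \cite{Pap} for monotone integrands.

\begin{proof}
Let $n=2k$, and let the scores be uniform on $\{1,\dots,m\}$. Group the leaves into $k$ pairs, and combine pair $v$ by
\[
g_v(i,j)=2(i+j)+\omega_{v,i,j},
\]
where the $\omega_{v,i,j}$ are independent fair bits. Extend $g_v$ to $\mathbb R^2$ by rounding each argument to the nearest point of $\{1,\dots,m\}$. This rule is monotone for every choice of the bits. Let $T=\sum_vS_v$, where $S_v$ is the value of pair $v$.

An evaluation reads at most one bit. Let $\mathcal G$ record the algorithm's random choices and the answers that it receives. Given $\mathcal G$, the unread bits are independent and fair. Let $q$ be an upper bound on the expected number of evaluations, valid for all models.

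\emph{The term $\eps^{-4/3}$.} Replace $g_2,\dots,g_k$ by zero. For $2\le s\le2m$,
\[
p(2s+1)=m^{-2}\Bigl(\#\{(i,j):i+j>s\}+\sum_{i+j=s}\omega_{1,i,j}\Bigr).
\]
The mean squared error of an estimate is at least the expected conditional variance given $\mathcal G$. Summing over $s$ gives
\[
2m\eps^2\ge\frac{m^2-q}{4m^4},
\qquad\text{that is,}\qquad q\ge m^2(1-8m^3\eps^2).
\]
For $m=\lfloor(4\eps)^{-2/3}\rfloor$ this yields $q\ge m^2/2$.

\emph{The term $n/\eps$.} Now use all $k$ pairs. Let $t_0=\E T$, where the expectation includes the bits. Let $\mathcal W$ be the set of integers within $8m\sqrt k$ of $t_0$, so that $|\mathcal W|\le17m\sqrt k$. Put $\Theta=\sum_{t\in\mathcal W}p(t)$, a function of the bits.

Changing the bit with index $a=(v,i,j)$ from $0$ to $1$ increases $\Theta$ by $m^{-2}\rho_a$, where
\[
\rho_a=\P\Bigl(2(i+j)+1+\sum_{u\ne v}S_u\in\mathcal W\Bigm|\omega\Bigr)\in[0,1].
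\]
Unconditionally, the $S_u$ are independent and lie in $[4,4m+1]$. So the variable in this display has mean squared distance at most $16m^2+4m^2(k-1)\le16km^2$ from $t_0$. Markov's inequality gives $\E\rho_a\ge3/4$.

Bessel's inequality for the unread bits gives
\[
\Var(\Theta\mid\mathcal G)\ge\frac1{4m^4}\sum_{a\text{ unread}}\E(\rho_a\mid\mathcal G)^2 .
\]
There are $km^2$ bits. Suppose that $q\le km^2/2$. Then
\[
\E\sum_{a\text{ unread}}\rho_a\ge\tfrac34km^2-q\ge\tfrac14km^2,
\]
and the Cauchy--Schwarz inequality yields $\E\Var(\Theta\mid\mathcal G)\ge k/(64m^2)$.

On the other hand, $\sum_{t\in\mathcal W}\hat p(t)$ estimates $\Theta$ with mean squared error at most $|\mathcal W|^2\eps^2\le289km^2\eps^2$. Hence $m^2\eps\ge1/136$. This is false for $m=\lfloor(137\eps)^{-1/2}\rfloor$, so for that value $q>km^2/2$.

With $\eps_0=1/137$, both choices of $m$ are at least one. The two lower bounds on $q$ together prove the theorem.
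\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}

\begin{proof}
On the event \eqref{eq:approx}, for every $t$,
\[
p(t)\le(1-3\eps)\alpha\ \Longrightarrow\ \tilde p(t)\le(1-2\eps)\alpha\ \Longrightarrow\ p(t)\le(1-\eps)\alpha .
\]
Under the null, $\P(p(T)\le x)\le x$. The second implication therefore bounds the type I error by $(1-\eps)\alpha+\eps\alpha=\alpha$. The first implication, with the independence of $\tilde p$ and the data, gives the bound on the power.
\end{proof}

\subsection{Proof of Corollary \ref{cor:markov}}

\begin{proof}
All rules are additions.

(a) Let $\xi_0$ be constant, and let $\Pi_{ij}$ be the transition matrix from time $i$ to time $j$. Split the index interval $(0,n]$ recursively into halves, and give the node $(i,j]$ the state $(\xi_i,\xi_j)$. Suppose that this node is split at $l$ and has state $(x,z)$. Its children receive the states $(x,y)$ and $(y,z)$ with probability
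\[
\Pi_{il}(x,y)\Pi_{lj}(y,z)/\Pi_{ij}(x,z).
\]
States with $\Pi_{ij}(x,z)=0$ are omitted. The product of these probabilities and the root probability $\Pi_{0n}(\xi_0,\xi_n)$ telescopes to the law of the chain. The leaf $(j-1,j]$ carries the law of $Z_j$ given $\xi_j$.

This is a tree model with $D=\lceil\log_2n\rceil$ and $\tau\le nd^3$. The required matrices are computed from the bottom up in $O(nd^3)$ operations. Apply Corollary \ref{cor:uniform}.

(b) By \cite{BH}, for fixed $k$, a tree decomposition of width $k$ with $O(n)$ bags can be converted in linear time into a rooted binary one of width at most $3k+2$ and height $O(\log n)$. Take as the state of a bag the values of its variables. A bag separates the variables in the different branches at it, so the states are generated as in Definition \ref{def:tree}. Their transition probabilities are computed in $O(n)$ operations by the junction tree algorithm \cite{LSp}.

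Attach $Z_j$ as a leaf to the highest bag containing $j$. Each bag receives at most $3k+3$ leaves. Make every internal node binary by inserting a bounded number of copies of each bag and of leaves with score zero. For fixed $d$ and $k$, the result has $O(n)$ leaves, $\tau=O(n)$ and $D=O(\log n)$. Apply Corollary \ref{cor:uniform}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}

We introduce a latent Gaussian vector and restrict it to a lattice. The Poisson summation estimate for this step is the smoothing property of Gaussians on lattices; see \cite{MR}.

\begin{proof}
\emph{Step 1: a latent vector.} We construct a centered $W\in\mathbb R^n$, jointly Gaussian with $G$, and a number $s>0$, such that:
\begin{enumerate}
\item[(i)] $\Cov(W)^{-1}$ is $b$-banded;
\item[(ii)] given $W$, the $G_j$ are independent, and the law of $G_j$ depends only on $W_{j-b},\dots,W_j$, with nonpositive indices omitted;
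\item[(iii)] $s^2I\preceq\Cov(W\mid G)\preceq\Cov(W)\preceq\kappa s^2I$.
\end{enumerate}
A positive definite $b$-banded matrix has a lower triangular $b$-banded Cholesky factor, computable in linear time for fixed $b$. Let $\zeta$ be a standard normal vector.

If $\Sigma$ is banded, factor $\Sigma-\gamma I=CC^\top$. Take $W\sim N(0,I)$ independent of $\zeta$, and $G=CW+\sqrt\gamma\,\zeta$. Then
\[
\Cov(W\mid G)=(I+C^\top C/\gamma)^{-1}\succeq\kappa^{-1}I,
\]
and (i)--(iii) hold with $s^2=1/\kappa$.

If $\Sigma^{-1}$ is banded, factor $\gamma^{-1}I-\Sigma^{-1}=CC^\top$. Take $W=C^\top G+\zeta$, with $\zeta$ independent of $G$. The joint density of $(G,W)$ at $(x,w)$ is proportional to
\[
\exp\bigl(-|x|^2/(2\gamma)+x^\top Cw-|w|^2/2\bigr).
\]
Thus $G$ given $W$ is $N(\gamma CW,\gamma I)$, $\Cov(W\mid G)=I$, and $\Cov(W)^{-1}=I-\gamma C^\top C\succeq\kappa^{-1}I$. So (i)--(iii) hold with $s=1$.

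\emph{Step 2: a finite lattice.} Put
\[
\ell=\log\frac{30n}{\eps\alpha},\qquad h=\pi s\sqrt{2/\ell},\qquad y=s\sqrt{2\kappa\ell}.
\]
Let $\phi$ be a Gaussian density on $\mathbb R^n$ with any mean and with covariance at least $s^2I$. By Poisson summation,
\begin{equation}\label{eq:poisson}
\Bigl|h^n\sum_{w\in h\mathbb Z^n}\phi(w)-1\Bigr|
\le\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-\ell|k|^2}
\le(1+3e^{-\ell})^n-1\le6ne^{-\ell}.
\end{equation}
Write $\phi_W$, $\phi_G$ and $\phi_{G,W}$ for the densities. By (iii), we may apply \eqref{eq:poisson} to the conditional density of $W$ given $G=x$. It follows that the function $h^n\sum_{w\in h\mathbb Z^n}\phi_{G,W}(\cdot,w)$ is within $6ne^{-\ell}$ of $\phi_G$ in $L^1$.

Next, $e^{\lambda w_j}\phi_W(w)$ equals $e^{\lambda^2\Var(W_j)/2}$ times a translate of $\phi_W$. So \eqref{eq:poisson} and (iii) give
\[
h^n\sum_{w\in h\mathbb Z^n}e^{\lambda w_j}\phi_W(w)\le2e^{\lambda^2\kappa s^2/2}.
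\]
Take $\lambda=\pm y/(\kappa s^2)$ and sum over $j$. The total weight $h^n\sum\phi_W(w)$ of the lattice points outside $\mathcal L=(h\mathbb Z\cap[-y,y])^n$ is then at most $4ne^{-\ell}$.

Hence $h^n\sum_{w\in\mathcal L}\phi_{G,W}(\cdot,w)$ is within $10ne^{-\ell}$ of $\phi_G$ in $L^1$. Normalizing it to a probability density at most doubles this bound. If $G^*$ has the normalized density, its total variation distance from $G$ is at most $10ne^{-\ell}=\eps\alpha/3$.

\emph{Step 3: a hidden Markov chain.} The vector $G^*$ is generated by drawing $W^*\in\mathcal L$ with probabilities proportional to $\phi_W$, and then using the conditional law in (ii). By (i), these probabilities factor over windows of $b+1$ consecutive coordinates. Thus $\xi_j=(W^*_{j-b},\dots,W^*_j)$ is a Markov chain with
\[
d\le(1+2y/h)^{b+1}\le(1+\ell\sqrt\kappa)^{b+1}
\]
states. Its transition matrices are found in $O(nd^2)$ operations by summing out the coordinates from right to left. The laws of $\varphi_j(G_j^*)$ given $\xi_j$ have at most $dN$ atoms in all, and are computed from the normal distribution function. Apply Corollary \ref{cor:markov}(a) and the remark after the proof of Corollary \ref{cor:uniform}.
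\end{proof}

\subsection{Proof of Corollary \ref{cor:total}}

\begin{proof}
Take a balanced tree with addition as every rule. Give node $v$ the state $X_v$, the sum of the counts below it. Let $q_v$ be the sum of the cell probabilities below $v$ in the multinomial case, where cells of probability zero may be removed. Let $K_v$ be the sum of the column totals below $v$ in the table case. For $c'+c''=c$, the transition probabilities are, respectively,
\[
\binom{c}{c'}\Bigl(\frac{q_{v'}}{q_v}\Bigr)^{c'}\Bigl(\frac{q_{v''}}{q_v}\Bigr)^{c''}
\qquad\text{and}\qquad
\binom{K_{v'}}{c'}\binom{K_{v''}}{c''}\Big/\binom{K_v}{c}.
\]
Their product over the tree telescopes to the law of $(X_1,\dots,X_n)$, so this is a tree model. After tabulating factorials up to $K$, each transition probability costs $\tO(1)$ operations.

We now discard unlikely states. The variable $X_v$ is binomial or hypergeometric; let $\lambda_v$ be its mean. In both cases \cite[Theorems 2.1 and 2.10]{JLR},
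\[
\P(|X_v-\lambda_v|\ge y)\le2\exp\Bigl(-\frac{y^2}{2(\lambda_v+y/3)}\Bigr).
\]
Put $\ell=\log(12n/(\eps\alpha))$. At node $v$, keep the states within $\sqrt{2\lambda_v\ell}+\ell$ of $\lambda_v$. The other states have total probability at most $2e^{-\ell}$.

Add one state $\partial$ at each node. A transition that would give either child a discarded state now gives $(\partial,\partial)$. The state $\partial$ always passes to $(\partial,\partial)$, and a leaf in state $\partial$ has score zero. The modified and original models can be coupled to agree unless some $X_v$ is discarded. There are fewer than $2n$ nodes, so their tail functions differ by at most $4ne^{-\ell}=\eps\alpha/3$.

The number of states at $v$ is now $O(\sqrt{\lambda_v\ell}+\ell)$. A transition not involving $\partial$ is determined by the states of the two children, whose means are at most $\lambda_v$. Hence node $v$ has $O(\lambda_v\ell+\ell^2)$ transitions. The $\lambda_v$ at any one depth sum to at most $K$, and each leaf state has one atom. Therefore
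\[
N+\tau=O(K\ell\log n+n\ell^2).
\]
Corollary \ref{cor:uniform} and the remark after its proof complete the argument.
\end{proof}

\end{document}
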